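# SCALING FOR THE SHORTEST PATHS PROBLEM WITHOUT CHAIN ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Goldberg's theorem that single-source shortest path distances, or a negative cycle, can be found deterministically in $O(\sqrt n\,m\log N)$ time. (The network has $n$ nodes, all reachable from the source, and $m$ arcs. Arc lengths are integers no smaller than $-N$, where $N\ge2$, and arithmetic has unit cost.) Each iteration of the algorithm consists of two textbook shortest path computations. Chain elimination, the longest part of the original proof, is replaced by one lemma on parent pointers.

**Key words.** shortest paths problem, negative cycles, scaling, labeling method

**AMS subject classifications.** 68Q25, 68R10, 05C85

## 1. Introduction

This paper concerns shortest paths from a single source when arc lengths are integers of either sign. Goldberg [12, Theorem 6.3] solved the problem in $O(\sqrt n\,m\log N)$ time for networks with $n$ nodes, $m$ arcs, and lengths at least $-N$, where $N\ge 2$. We give a simpler proof of this theorem, including the construction of a negative cycle when one exists. The only algorithms we take for granted are Dijkstra's algorithm and the computation of strongly connected components.

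The earlier bounds were $O(nm)$, by Bellman and Ford [2], [9]; $O(n^{3/4}m\log N)$, by Gabow [10]; and $O(\sqrt n\,m\log(nN))$, by Gabow and Tarjan [11]. Near-linear bounds are now known, both randomized [3] and deterministic [7], [13], [14]. The deterministic ones imply Goldberg's theorem, but they require recursive decompositions or covers of the graph. The simplest previous proof known to us is the original one, which is also the basis of the variant in [15].

That proof contracts cycles of zero-length arcs and then finds either a cut crossed by many negative arcs or a chain containing many. Each case has its own operation. The chain is the harder case. It is eliminated by a sequence of cut operations, using nested contractions and a priority queue with shifts [12, §7], or by a computation in an auxiliary network built from the chain [12, §9].

Our proof has one price update and never selects a chain. It rests on the following observation (Lemma 4.1). Let the lengths be integers no smaller than $-1$, and relax arcs in any order, fully or partially, starting from zero prices. If some price falls by $M$, then either $M$ nodes have lost all their negative entering arcs, or the nonpositive arcs now contain a negative cycle. Since the order is irrelevant, standard routines can do the relaxing, and we need not keep track of which nodes benefit.

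Several ingredients are borrowed. The scaling framework and the measure of progress are Goldberg's. So are the truncated distances and the choice of the truncation level [12, §8], and the use of Dijkstra's algorithm with negative lengths raised to zero [12, §9]. Our update can be viewed as a closed form for a "pass" of [12, §8], which is the closest earlier work. That section follows the graph through a sequence of cut operations and leaves the linear-time implementation to the reader, by analogy with chain elimination. Without truncation, the update is that of Elmasry [8], which can need $\Omega(n)$ iterations on general lengths [1]. The argument that a cycle of parent pointers is negative is classical (see [4, Lemma 24.16]). Our contribution is to use it to count progress, which makes both cut operations and chain elimination unnecessary.

Sections 2 and 3 review standard material. We prove the lemma in §4 and the theorem in §5.

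## 2. Preliminaries

We are given a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m$ arcs, a source $s$, and lengths $l:E\to\mathbf Z$ with $l\ge-N$, where $N\ge2$. We must return either the distances from $s$ or a negative cycle. As in [12], every node is reachable from $s$, so $n=O(m)$, and an arithmetic operation takes unit time. We may assume that there are no loops or parallel arcs. A path may be empty and may repeat nodes.

For a length function $c$ and a *price function* $p:V\to\mathbf Z$, put
$$c_p(u,v)=c(u,v)+p(u)-p(v).$$
Replacing $c$ by $c_p$ adds $p(u)-p(v)$ to the length of every path from $u$ to $v$, and so preserves the lengths of cycles. We call $p$ *feasible* for $c$ if $c_p\ge0$.

An arc $a$ is *admissible* for $c$ if $c(a)\le0$. A path or cycle is admissible if all its arcs are. A node is *improvable* for $c$ if some arc $a$ with $c(a)<0$ enters it. We write $c^+=\max(c,0)$.

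We use two standard computations, one for each sign.

**LEMMA 2.1.** *Given $c$, in $O(m)$ time one can either find a negative admissible cycle or compute, for every node $v$, the least length $\delta(v)\le0$ of an admissible path ending at $v$.*

*Proof.* Find the strongly connected components of the graph of admissible arcs, in topological order [16]. If a negative arc $(u,v)$ lies inside a component, an admissible path from $v$ to $u$ completes a negative cycle. Otherwise $\delta$ is constant on each component. Its value there is the minimum of $0$ and the numbers $\delta(u)+c(u,v)$ over the admissible arcs $(u,v)$ entering the component. Compute these values in topological order. □

**LEMMA 2.2** (Dijkstra [6], Dial [5]). *Let $b$ be a nonnegative integral length function, and let $d_0:V\to\{-n,\dots,0\}$. Started from the labels $d=d_0$, Dijkstra's algorithm computes*
$$d(v)=\min_{z\in V}\bigl(d_0(z)+\operatorname{dist}_b(z,v)\bigr)\qquad(v\in V)$$
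*in $O(m)$ time. It changes a label only by decreasing $d(v)$ to $d(u)+b(u,v)$ for an arc $(u,v)$.*

*Proof.* Up to a shift of all labels by $n$, this is the usual algorithm run from a new source that is joined to each $v$ by an arc of length $n+d_0(v)$. Keep the unscanned nodes in $n+1$ buckets, one for each label value. The smallest label of an unscanned node never decreases, so one sweep through the buckets suffices. □

## 3. Bit scaling framework

Scaling reduces the problem to a subroutine REFINE. Its input is an integral length function $c\ge-1$ on $G$. Its output is a feasible price function for $c$ or a negative cycle.

**LEMMA 3.1.** *The shortest paths problem can be solved with $O(\log N)$ calls of* REFINE *and $O(m\log N+m\log n)$ additional time.*

*Proof.* Let $l^{(i)}=\lceil l/2^i\rceil$ and $L=\lfloor\log_2N\rfloor+1$. Then $p=0$ is feasible for $l^{(L)}$.

For $i=L-1,\dots,0$, suppose that $p$ is feasible for $l^{(i+1)}$. Since $l^{(i)}\ge2l^{(i+1)}-1$, the function $c=(l^{(i)})_{2p}$ is at least $-1$. Call REFINE$(c)$. If it returns a negative cycle, that cycle is negative for $l$ as well, because $l\le2^il^{(i)}$. If it returns prices $q$, replace $p$ by $2p+q$, which is feasible for $l^{(i)}$.

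At the end $l_p\ge0$. Dijkstra's algorithm with a binary heap finds the distances from $s$ for $l_p$ in $O(m\log n)$ time. Adding $p(v)-p(s)$ to the distance of $v$ gives its distance for $l$. □

## 4. Descent operation

From now on $c$ is integral and $c\ge-1$. A price function $d$ *repairs* a node if the node is improvable for $c$ but not for $c_d$. A *descent* at $v$ chooses an arc $(u,v)$ and strictly decreases $d(v)$ to any integer that is at least $d(u)+c(u,v)$.

**LEMMA 4.1.** *Let $d$ be obtained from the zero function by finitely many descents, and suppose that $c_d$ has no negative admissible cycle. If $d(w)=-M$ for some node $w$, then for each $j=1,\dots,M$, the function $d$ repairs a node $v$ with $d(v)=-j$.*

*Proof.* Assign *parent arcs* as follows. If $v$ is improvable for $c_d$, take an arc entering $v$ with $c_d<0$. Otherwise, if $d(v)<0$, take the arc of the last descent at $v$. The remaining nodes have price zero and get no parent arc.

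Every parent arc is admissible for $c_d$. Indeed, the arc $(u,v)$ of the last descent at $v$ has $c_d(u,v)\le0$ just after that descent. From then on $d(v)$ is fixed and $d(u)$ can only decrease.

Suppose that some parent arcs form a cycle. By hypothesis they all have $c_d=0$, so they are all arcs of last descents. Let $u$ be the node of the cycle whose price decreased last, and let $(u,v)$ be the arc of the cycle leaving it. This arc had $c_d\le0$ after the last descent at $v$, so the later decrease of $d(u)$ made it negative, a contradiction.

Following parent arcs backward from $w$ therefore gives a path to $w$ from a node of price zero. Each arc $(u,v)$ of this path satisfies
$$d(u)-d(v)\le-c(u,v)\le1.$$
So for each $j=1,\dots,M$, the path has an arc with $d(u)=1-j$ and $d(v)=-j$. This arc has $c(u,v)=-1$, so $v$ is improvable for $c$. It is the parent arc of $v$ and has $c_d(u,v)=0$, so $v$ is not improvable for $c_d$. □

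## 5. The algorithm

Figure 1 gives our implementation of REFINE. An iteration computes distances along the nonpositive arcs, truncates them at $-M$, and hands them to Dijkstra's algorithm.

```
procedure REFINE(c);
    q ← 0;
    while some node is improvable for c do
        1. compute δ by Lemma 2.1;
           if a negative cycle is found then return it;
        2. X_j ← {v : v is improvable and δ(v) = −j}, for j = 1, ..., n;
           choose M with X_M ≠ ∅ to maximize |X_M| + M;
        3. d(v) ← max(δ(v), −M), for all v;
           run Dijkstra's algorithm from the labels d with lengths c⁺;
        4. c ← c_d;  q ← q + d;
    return(q);
end.
```
FIG. 1. *The* REFINE *subroutine.*

Since $c\ge-1$, we have $\delta>-n$, so Lemma 2.2 applies in step 3. Every improvable node has $\delta\le-1$, so the sets $X_j$ partition the improvable nodes. In the next two lemmas, $c$ and $d$ denote the values at the end of step 3.

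**LEMMA 5.1.** *We have $c_d\ge\min(c,0)$. Thus step 4 keeps the lengths at least $-1$ and creates no negative arc.*

*Proof.* Lemma 2.2 gives $d(v)\le d(u)+c^+(u,v)$ for every arc. Hence $c_d\ge c-c^+=\min(c,0)$. □

**LEMMA 5.2.** *If $k$ nodes are improvable for $c$, and $c_d$ has no negative admissible cycle, then $d$ repairs at least $\sqrt k$ nodes.*

*Proof.* Write $d_0=\max(\delta,-M)$. By Lemma 2.2, $-M\le d\le d_0$, so $d=-M$ on $X_M$.

First we show that $d$ repairs every $v\in X_M$. Let $c(u,v)=-1$. If $d(u)=-M$, then $u$ is reached from a node $z$ with $\delta(z)\le-M$ by a path of $c^+$-length zero. Such a path is admissible, so $\delta(v)\le-M-1$, which is false. Hence $d(u)>d(v)$ and $c_d(u,v)\ge0$. The other arcs entering $v$ stay nonnegative by Lemma 5.1.

Next we check that $d$ can be obtained from zero by descents. Take a forest of admissible paths attaining $\delta$, rooted at the nodes with $\delta=0$, and assign the values $d_0$ from the roots outward. A forest arc has $\delta(v)=\delta(u)+c(u,v)$ and $c(u,v)\le0$, so $d_0(v)\ge d_0(u)+c(u,v)$. Thus each assignment at a nonroot is a descent. So is each change made by Dijkstra's algorithm, because $c^+\ge c$.

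Lemma 4.1 now gives repaired nodes with prices $-1,\dots,-(M-1)$. None of them is in $X_M$, so $d$ repairs at least $r=|X_M|+M-1$ nodes. By the choice of $M$, every nonempty $X_j$ has $|X_j|+j-1\le r$, and hence both $j\le r$ and $|X_j|\le r$. Therefore $k\le r^2$. □

**LEMMA 5.3.** REFINE *is correct and takes $O(\sqrt n\,m)$ time.*

*Proof.* The current lengths are always the input lengths reduced by $q$, so either kind of output is correct. An iteration takes $O(m)$ time by Lemmas 2.1 and 2.2.

If an iteration produces a negative admissible cycle, the next one stops in step 1. So Lemma 5.2 applies to every iteration except possibly the last two. By Lemmas 5.1 and 5.2, each such iteration reduces the number $k$ of improvable nodes to at most
$$k-\sqrt k\le\bigl(\sqrt k-\tfrac12\bigr)^2.$$
Thus $\sqrt k$, which is initially at most $\sqrt n$, falls by at least $\frac12$, and there are at most $2\sqrt n+2$ iterations. □

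Combining Lemmas 3.1 and 5.3, and using $\log n=O(\sqrt n)$, we obtain Goldberg's theorem.

**THEOREM 5.4.** *Let $G$ have $n$ nodes, all reachable from $s$, and $m$ arcs with integral lengths at least $-N$, where $N\ge2$. With unit-cost arithmetic, a deterministic algorithm finds the distances from $s$, or a negative cycle, in $O(\sqrt n\,m\log N)$ time.*

## 6. Concluding remarks

The factor $\sqrt n$ comes from the same trade-off between depth and width as in [12]; here it is the inequality $k\le r^2$. The simplification lies in how depth is turned into progress. Parent arcs occur only in the analysis. The algorithm never modifies the graph, applies the same update in every iteration, and tests for negative cycles in one place.

The algorithm does not rely on arithmetic with large numbers. An iteration changes a price by at most $n$, so all prices in Lemma 3.1 have absolute value $O(n^{3/2}N)$.
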